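# Constant-Factor Minimization of the Chan-Vese Model with Any Number of Level Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiphase Chan-Vese model represents $2^m$ phases by $m$ binary level set functions. For fixed constant values and $m=2$, Bae and Tai minimized its discrete energy by a graph cut under a submodularity condition. For general $m$, the standard approximation guarantees grow linearly with $m$.

We show that this growth disappears when the phases are numbered in binary, in order of gray level. For arbitrary fixed constants, arbitrary nonnegative neighborhood weights and the $L^1$ or $L^2$ data term, a graph cut algorithm comes within a factor 13 of the global minimum, for every $m$. For integer data its running time is polynomial in $m$ rather than in $2^m$. For arbitrary nonnegative unimodal data terms, a convex relaxation can be rounded with an expected factor of at most 36. The numbering is essential. Assuming the Unique Games Conjecture and $P\ne NP$, for large $m$ there is a numbering of evenly spaced constants for which a factor of order $m$ is unavoidable on general weighted neighborhood systems.

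## 1 Introduction

The level set framework of Vese and Chan [20] is a standard realization of the piecewise constant Mumford-Shah model [18]. It describes $2^m$ phases by only $m$ functions, and measures boundary length by the sum of their total variations.

Bae and Tai [2, 3] showed that the discrete four-phase energy with fixed constants can be minimized exactly by one graph cut, if the constants are spread evenly enough. Their construction depends on a particular assignment of the phases to the sign patterns of the level set functions. They left the case of more level set functions open, expecting submodularity to become more restrictive. In fact it fails for every assignment of distinct constants once $m\ge3$ (Section 1.2). We therefore ask a different question. *Does approximate minimization become harder as level set functions are added, and does the answer depend on the assignment?*

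The energy is an instance of metric labeling. Alpha-expansion [4] comes within a factor $2m$ of the minimum, using $2^m$ cuts per sweep. The same factor holds for the rounding of convex relaxations in [14]. Tree embeddings give $O(m)$ [8, 12], and [1] gives a factor logarithmic in the number of pixels. General metric labeling has no constant-factor approximation unless $P=NP$ [6]. There are also methods that work directly on the bits of the labels [7, 9, 15], but we know of no constant-factor guarantee for them.

The assignment in [2] is the two-digit case of numbering the phases in binary, from darkest to brightest. We prove the following, always for fixed constants.

- With the binary numbering and the $L^1$ or $L^2$ data term, graph cuts give a factor 13 for every $m$. No condition on the spacing of the constants is needed (Theorem 4).
- With the binary numbering and any nonnegative unimodal data terms, a linear programming relaxation is within a factor 36 of the minimum (Theorem 6).
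- With another numbering of evenly spaced constants, the factor $2m$ is optimal up to an absolute constant. This holds for general weighted neighborhoods, assuming the Unique Games Conjecture and $P\neq NP$ (Theorem 8).

The main idea is visible at a pixel whose intensity lies between the consecutive phases $011\ldots1$ and $100\ldots0$. A nonnegative submodular cost that vanishes on these two words also vanishes on $00\ldots0$ and $11\ldots1$. These are black and white, so their gray levels are entirely wrong. Yet each is only one digit away from a correct word. We show that changing two digits repairs such errors for every interval of phases. A graph cut can therefore determine all but two digits at each pixel. The repair is a Potts problem, whose approximation factor does not depend on $m$.

Sections 1.1 and 1.2 describe the model. Section 2 presents the graph cut algorithm, Section 3 treats unimodal data terms, and Section 4 proves the lower bound. Two routine proofs are given in the appendix.

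### 1.1 The model and its discretization

Let $\mathcal P$ be a finite set of pixels with intensities $u_p\in\mathbb R$. Each unordered pair of pixels has a weight $w_{pq}\ge0$, which includes the regularization parameter. This covers grids of any dimension and non-local neighborhoods.

Binary level set functions $\phi^1,\dots,\phi^m$ assign to each pixel a *word* $\phi_p=\phi_p^1\ldots\phi_p^m$ in $Q=\{0,1\}^m$. Each word $x$ has a fixed constant $c_x$. For $\beta\ge1$ the data term is
$$f_p(x)=|c_x-u_p|^\beta. \tag{1}$$
With $d$ denoting Hamming distance, the discrete Chan-Vese energy is
$$E(\phi)=D(\phi)+H(\phi),\qquad D(\phi)=\sum_p f_p(\phi_p),\qquad H(\phi)=\sum_{\{p,q\}}w_{pq}\,d(\phi_p,\phi_q). \tag{2}$$
We write $[\,\cdot\,]$ for the indicator of a statement. The boundary length without multiple counting is
$$L(\phi)=\sum_{\{p,q\}}w_{pq}[\phi_p\ne\phi_q]\le H(\phi).$$

### 1.2 Numbering of the phases

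We identify a word $x$ with the integer $\sum_jx^j2^{m-j}$. Inequalities between words, and intervals of words, refer to this integer. The numbering is *binary* if
$$c_0\le c_1\le\dots\le c_{2^m-1}. \tag{3}$$
Replacing $\phi^1$ by $1-\phi^1$ in [2, Table 1] gives (3) with $m=2$. This replacement does not affect $H$.

For $m\ge3$ and distinct constants, no numbering makes (1) submodular for all intensities. Among the constants of three unit vectors, two lie on the same side of the constant of the zero word, say $c_0<c_e<c_{e'}$. For $u_p=c_{e'}$ we then have $f_p(0)+f_p(e\vee e')>f_p(e)+f_p(e')$.

## 2 Graph cut minimization

In this section we assume (1) and (3).

### 2.1 Brief overview of expansion moves

Consider a Potts energy with $K$ labels and nonnegative costs,
$$F(k)=\sum_pa_p(k_p)+\sum_{\{p,q\}}b_{pq}[k_p\neq k_q].$$
An expansion move gives one common label to an arbitrary set of pixels. The best such move can be found by $K$ minimum cuts [4]. For any labeling $k^*$, put
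$$F^*=\sum_pa_p(k^*_p)+2\sum_{\{p,q\}}b_{pq}[k^*_p\neq k^*_q].$$
The argument of [4], recalled in Appendix A.2, shows that the best move $k\to k'$ satisfies
$$F(k')-F^*\le\Big(1-\frac1K\Big)\big(F(k)-F^*\big). \tag{4}$$
Hence $F(k)\le F^*$ when no move improves $k$. If the costs are integers and the initial energy is at most $W$, then $F(k)\le F^*$ already holds after $\lceil K\ln(W+1)\rceil$ best moves.

### 2.2 Intervals of binary words

For $1\le j\le m$ and $s\in\{0,1\}$, the *correction* $T_{j,s}:Q\to Q$ acts as follows. It sets digit $j$ to $s$, and then flips the first digit after position $j$ that equals $s$, if there is one. There are $2m$ corrections. Each changes at most two digits, and $T_{m,y^m}y=y$.

**Proposition 1.** For all words $y,z$ and all $j,s$,
$$d(T_{j,s}y,T_{j,s}z)\le d(y,z),\qquad d(T_{j,0}y,T_{j,1}y)\le3.$$

The proof is in Appendix A.1.

Let $S=[a,b]$ be an interval with $a<b$. Its *splitting position* $j$ is the first position where $a$ and $b$ differ, so $a^j=0$ and $b^j=1$. Its *prefix* consists of their first $j-1$ digits. Define the possibly empty sets of positions
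$$A=\{i>j:\ a^{j+1}=\dots=a^i=1\},\qquad B=\{i>j:\ b^{j+1}=\dots=b^i=0\}.$$

**Proposition 2.**

(a) Every $x\in S$ has the prefix of $S$. If $x^j=0$, then $x$ equals 1 on $A$. If $x^j=1$, then $x$ equals 0 on $B$.

(b) Let $y$ be any word with the prefix of $S$. If $y$ equals 1 on $A$, then $T_{j,0}y\in S$. If $y$ equals 0 on $B$, then $T_{j,1}y\in S$.

*Proof.* Complementing all digits reverses the order, so it suffices to treat $A$.

(a) The words with a given prefix form an interval, which gives the first claim. If $x^j=0$ and $x$ has a zero in $A$, the first such zero shows that $x<a$.

(b) The word $z=T_{j,0}y$ has the prefix of $S$ and $z^j=0$, so $z<b$. It agrees with $a$ through position $j+|A|$. If this position is $m$, then $z=a$. Otherwise the next digit of $a$ is 0. The next digit of $z$ is 1, because it either was 1 in $y$ or has been flipped. Thus $z>a$. □

Let $U$ and $Z$ be the positions of the ones and the zeros in the prefix of $S$. For a singleton $S$, take the whole word as its prefix and let $A=B=\emptyset$. Define
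$$g_S(y)=[y\text{ has a 0 in }U]+[y\text{ has a 1 in }Z]+[y\text{ has a 0 in }A\text{ and a 1 in }B]. \tag{5}$$
This function takes values in $\{0,1,2,3\}$. Proposition 2 gives
$$y\in S\ \Longrightarrow\ g_S(y)=0\ \Longrightarrow\ T_ky\in S\text{ for some }k=(j,s). \tag{6}$$
For singletons, (6) follows from $T_{m,y^m}y=y$.

### 2.3 Graph construction

Let $\ell_p=\min_xf_p(x)$. By (3), the set $S_p(t)=\{x:f_p(x)\le t\}$ is a nonempty interval for every $t\ge\ell_p$. We replace the data term by
$$g_p(y)=\ell_p+\int_{\ell_p}^\infty g_{S_p(t)}(y)\,dt,$$
and write $G(y)=\sum_pg_p(y_p)$ for a labeling $y$. The integral is finite because $g_Q=0$.

**Proposition 3.** For every word $y$,
$$\min_kf_p(T_ky)\le g_p(y)\le3f_p(y). \tag{7}$$
Any nonnegative combination of $G$ and $H$ can be minimized by one minimum cut. The graph has $O(m^2)$ vertices and $O(m^3)$ edges per pixel, and $2m$ edges per neighboring pair. Its weights require $O(m^2)$ evaluations of each $f_p$.

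*Proof.* If $\ell_p\le t<\min_kf_p(T_ky)$, the integrand is at least 1 by (6). It is always at most 3, and it vanishes for $t\ge f_p(y)$. This proves (7).

Next we show that the integral is a sum of $O(m^2)$ terms. Find a minimizer $z$ of $f_p$ by bisection among the constants, and put $P_j=z^1\ldots z^{j-1}10\ldots0$. Let $S$ be an interval containing $z$. Its splitting position is the least $j$ for which $P_j-1$ and $P_j$ both lie in $S$. If there is no such $j$, then $S=\{z\}$. For $1\le r\le m-j$,
$$|A|\ge r\iff P_j-1-2^{m-j-r}\notin S,\qquad |B|\ge r\iff P_j+2^{m-j-r}\notin S.$$
Thus $g_S$ is determined by the membership in $S$ of $O(m^2)$ specified words. The integrand changes only when $t$ passes the value of $f_p$ at one of them.

Create a vertex $v_{p,i}$ for each digit $y_p^i$, with the source side of the cut meaning $y^i_p=1$. Edges of weight $w_{pq}$ in both directions between $v_{p,i}$ and $v_{q,i}$ represent $H$.

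To represent $\lambda\geq0$ times the last term of (5), we use the standard device for hyperedge cuts [13]. Add two vertices $\alpha,\alpha'$ and an edge $(\alpha,\alpha')$ of weight $\lambda$. Add edges of infinite weight $(v_{p,i},\alpha)$ for $i\in B$ and $(\alpha',v_{p,i})$ for $i\in A$. A 1 in $B$ forces $\alpha$ to the source side, and a 0 in $A$ forces $\alpha'$ to the sink side. If both occur, the cost is $\lambda$. Otherwise the two vertices can be placed on one side at no cost.

For the first term of (5), use $U$ in place of $A$, the source in place of $\alpha$, and no set $B$. The second term is symmetric. □

### 2.4 Correction of the relaxed solution

Choosing the best correction separately at each pixel could create many new boundaries. We therefore choose the corrections jointly.

**Algorithm 1:**

1. By one minimum cut, find a labeling $y$ that minimizes $2^{\beta-1}G(y)+5H(y)$.
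2. Starting from a constant labeling $k$, apply best expansion moves, until none improves, to the Potts energy with $2m$ labels
$$F(k)=\sum_pf_p(T_{k_p}y_p)+4\sum_{\{p,q\}:\ y_p=y_q}w_{pq}[k_p\ne k_q].$$
3. Output $\phi_p=T_{k_p}y_p$.

Put $\kappa_2=2$, and $\kappa_\beta=2^\beta$ for $\beta\ne2$. Let $C_\beta=2^{\beta-1}(3+\kappa_\beta)$, so that $C_1=5$ and $C_2=10$.

**Theorem 4.** Assume the data term (1) and the binary numbering (3). For every labeling $x$, the output of Algorithm 1 satisfies
$$E(\phi)\le C_\beta D(x)+5H(x)+8L(x). \tag{8}$$
In particular, $E(\phi)\le13\min E$ for $\beta=1$ and for $\beta=2$, whatever the value of $m$.

If the weights and the values of $f_p$ are integers, (8) still holds when Step 2 is stopped after $O(m^2\log(W+2))$ minimum cuts, where $W=\sum_p\max f_p$.

*Proof.* If $y_p\neq y_q$, then $d(\phi_p,\phi_q)\le d(y_p,y_q)+4\le5d(y_p,y_q)$. If $y_p=y_q$, then $d(\phi_p,\phi_q)\le4[k_p\neq k_q]$. Hence
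$$E(\phi)\le F(k)+5H(y). \tag{9}$$

We now construct a comparison labeling $k^*$. Partition the pixels into classes according to the pair $(x_p,y_p)$. Fix a class $R$, and let $c$ be the common value of $c_{x_p}$ on $R$. Then
$$\frac1{|R|}\sum_{p,q\in R}|u_p-u_q|^\beta\le\kappa_\beta\sum_{p\in R}|u_p-c|^\beta. \tag{10}$$
For $\beta\neq2$ this follows from $|s+t|^\beta\le2^{\beta-1}(|s|^\beta+|t|^\beta)$. For $\beta=2$ the left side is twice the sum of squared deviations from the mean, and the mean minimizes that sum.

For each $q\in R$, choose a correction $k(q)$ minimizing $f_q(T_ky_q)$, and let $\gamma_q$ be the constant of the corrected word. By (7), $|\gamma_q-u_q|^\beta\le g_q(y_q)$. Since $y$ is constant on $R$, applying $k(q)$ to the whole class gives all its pixels the constant $\gamma_q$. The average over $q$ of the resulting data cost is
$$\frac1{|R|}\sum_{p,q\in R}|\gamma_q-u_p|^\beta\le2^{\beta-1}\Big(\sum_{q\in R}g_q(y_q)+\kappa_\beta\sum_{p\in R}f_p(x_p)\Big),$$
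where we wrote $\gamma_q-u_p=(\gamma_q-u_q)+(u_q-u_p)$ and used (10). Choose a $q$ that does no worse than the average, and put $k^*=k(q)$ on $R$.

If $y_p=y_q$ and $k^*_p\ne k^*_q$, then $x_p\neq x_q$. Section 2.1 therefore gives
$$F(k)\le2^{\beta-1}G(y)+2^{\beta-1}\kappa_\beta D(x)+8L(x). \tag{11}$$
The minimality of $y$ and (7) give
$$2^{\beta-1}G(y)+5H(y)\le3\cdot2^{\beta-1}D(x)+5H(x). \tag{12}$$
Combining (9), (11) and (12) proves (8). The number of cuts follows from Section 2.1 with $K=2m$. □

The algorithm never enumerates the phases. For integer data, and with access to the sorted table of constants, its running time is polynomial in $|\mathcal P|$, $m$ and the bit length of the numbers.

## 3 Minimization with unimodal data terms

The proof of Theorem 4 uses the triangle inequality for gray levels. We now assume only that each $f_p:Q\to[0,\infty)$ is *unimodal*, meaning that its sublevel sets are intervals. Under (3), this covers every nonnegative nondecreasing function of $|c_x-u_p|$, including truncated losses. The ordered constants may also vary from pixel to pixel.

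### 3.1 Convex relaxation

Assign a probability distribution $\mu_p$ on $Q$ to each pixel, and write $\mu^j=\mu\{x:x^j=1\}$. Put
$$\Delta(\mu,\mu')=\max\Big\{\sum_{j=1}^m|\mu^j-\mu'^j|,\ \tfrac12\|\mu-\mu'\|_1\Big\},$$
$$D^{rel}(\mu)=\sum_p\sum_x\mu_p(x)f_p(x),\qquad H^{rel}(\mu)=\sum_{\{p,q\}}w_{pq}\Delta(\mu_p,\mu_q). \tag{13}$$
On point masses, $\Delta$ is the Hamming distance. Minimizing $D^{rel}+H^{rel}$ is therefore a linear programming relaxation of (2), of size polynomial in $|\mathcal P|$ and $2^m$.

### 3.2 Rounding

A *block* is the set of all words with a given prefix. A block $J$ whose prefix has length $j-1<m$ has splitting position $j$. It divides into a lower half $J^0$ and an upper half $J^1$. For a singleton block, let both halves be empty.

Let $h(t)=\max\{3t-2,0\}$. For a measure $\mu$ on $Q$ of mass at most 1, define
$$\rho_\mu(J)=h(\mu(J))-h(\mu(J^0))-h(\mu(J^1)).$$

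**Proposition 5.** Let $\mu,\mu'$ be probability distributions on $Q$.

(a) $\rho_\mu$ is a probability distribution supported on blocks with $\mu(J)>2/3$.

(b) $\|\rho_\mu-\rho_{\mu'}\|_1\le3\|\mu-\mu'\|_1$.

(c) Let $S\subseteq Q$. With probability at least $1-3\mu(Q\setminus S)$, a block drawn from $\rho_\mu$ is a singleton in $S$ or has both halves meeting $S$.

*Proof.* Since $h$ is convex and $h(0)=0$, the function $h(s+t)-h(s)-h(t)$ is nonnegative and nondecreasing in $s,t\ge0$. The function $h$ itself is also nonnegative and nondecreasing. Hence $\rho_\mu\ge0$, and $\rho_\mu$ increases with $\mu$. Its total mass telescopes to $h(\mu(Q))$, and $\rho_\mu(J)\le h(\mu(J))$. This proves (a).

Both $\rho_\mu$ and $\rho_{\mu'}$ dominate $\rho_{\min(\mu,\mu')}$, whose mass is at least $1-\frac32\|\mu-\mu'\|_1$. This proves (b).

Finally, $\rho_\mu$ dominates $\rho_{\mu|_S}$. The latter has mass at least $1-3\mu(Q\setminus S)$ and vanishes on every block not described in (c). □

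We use the correlated sampling of Kleinberg and Tardos [12]. Given distributions $\rho_p$ on a finite set, it draws $J_p\sim\rho_p$ for all $p$, in expected polynomial time, so that $\Pr(J_p\neq J_q)\le\|\rho_p-\rho_q\|_1$.

**Algorithm 2:**

1. Draw blocks $J_p\sim\rho_{\mu_p}$ by correlated sampling.
2. Independently draw one threshold $\tau$ uniformly from $(1/3,2/3)$. Put $y_p^i=[\mu_p^i>\tau]$ for all $p$ and $i$.
3. If $J_p$ is a singleton, output $\phi_p=y_p$. Otherwise let $j$ be its splitting position and let $s_p=\mu_p\{x:x<\min J_p^1\}$. Output $\phi_p=T_{j,0}y_p$ if $\tau<s_p$, and $\phi_p=T_{j,1}y_p$ if $\tau\ge s_p$.

**Theorem 6.** For nonnegative unimodal data terms and any distributions $\mu_p$, the output of Algorithm 2 satisfies
$$\mathbb E\,D(\phi)\le6D^{rel}(\mu),\qquad\mathbb E\,H(\phi)\le36H^{rel}(\mu).$$
In particular, rounding an optimal solution of the relaxation gives $\mathbb E\,E(\phi)\le36\min E$.

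*Proof.* Fix a pixel and omit its index. We first show that every interval $S=[a,b]$ satisfies
$$\Pr(\phi\notin S)\le6\mu(Q\setminus S). \tag{14}$$
Since $\mu(J)>2/3$, thresholding reproduces the prefix of $J$. Thus $y\in J$. In particular, if $J$ is a singleton in $S$, then $\phi\in S$.

Now condition on a block $J$ both of whose halves meet $S$. Put $P=\min J^1$, so that $a<P\le b$. The interval $S\cap J$ has the same prefix and splitting position as $J$. Let $A$ and $B$ be its sets of positions.

Suppose that $\tau<s$ and $\phi\notin S$. By Proposition 2(b), $y^i=0$ for some $i\in A$. Since $A$ is nonempty, the left endpoint of $S\cap J$ is not $\min J$, so it is $a$. By Proposition 2(a), all words in $[a,P)$ have digit $i$ equal to 1. Hence
$$\tau\ge\mu^i\ge\mu([a,P))=s-\mu\{x<a\}.$$

Suppose instead that $\tau\ge s$ and $\phi\notin S$. In the same way, $y^i=1$ at a position where all words in $[P,b]$ have a zero. Hence
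$$\tau<\mu^i\le1-\mu([P,b])=s+\mu\{x>b\}.$$

Given $J$, failure therefore confines $\tau$ to a fixed interval of length $\mu(Q\setminus S)$. This has probability at most $3\mu(Q\setminus S)$. Together with Proposition 5(c), it proves (14). Applying (14) to the sublevel sets of $f_p$ and integrating over the level gives the bound on $D$. (For empty sublevel sets, (14) is trivial.)

Next fix a pair $p,q$ and write $\Delta=\Delta(\mu_p,\mu_q)$. Let $X$ be the event that $J_p=J_q$ is not a singleton and $\tau$ separates $s_p$ from $s_q$. By Proposition 1,
$$d(\phi_p,\phi_q)\le d(y_p,y_q)+3[X]+4[J_p\ne J_q].$$
The density of $\tau$ is 3, so $\mathbb E\,d(y_p,y_q)\le3\Delta$. If the blocks agree, then $|s_p-s_q|\le\frac12\|\mu_p-\mu_q\|_1$, so $\Pr(X)\le3\Delta$. Proposition 5(b) gives $\Pr(J_p\ne J_q)\le6\Delta$. Thus $\mathbb E\,d(\phi_p,\phi_q)\le(3+9+24)\Delta$. □

Both terms in $\Delta(\mu,\mu')$ are at most the expected Hamming distance under any coupling of $\mu$ and $\mu'$. The factor 36 therefore also bounds the integrality gap of the usual earthmover relaxation [5] on these energies.

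## 4 Dependence on the numbering

We now drop (3) and construct a numbering for which no constant factor is possible. Throughout this section, $m\ge1200$ and the data term is (1) with $\beta\in\{1,2\}$. Words are added in $\mathbb F_2^m$, and $e_1,\dots,e_m$ are the unit vectors.

### 4.1 A numbering by cosets

We use the quotients of the cube studied by Khot and Naor [11, Section 3.1]. A Hamming ball of radius $m/10$ contains at most $2^{0.47m}$ words. Let $\mathcal B$ be a maximal linear subspace whose nonzero words all have more than $m/10$ ones. By maximality, the balls of radius $m/10$ centered in $\mathcal B$ cover $Q$. Hence $M=|\mathcal B|\ge2^{0.53m}$.

The subspace $\mathcal C=\mathcal B^\perp$ is nonzero and has $M$ cosets. Number them $0,\dots,M-1$, and let $t(y)$ be the number of the coset of $y$. Give the words of coset $t$, in any order, the constants
$$t,\quad t+\frac1{|\mathcal C|},\quad\dots,\quad t+\frac{|\mathcal C|-1}{|\mathcal C|}. \tag{15}$$
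The $2^m$ constants are evenly spaced.

For a map $\psi:Q\to Q$, and uniformly distributed $y$ and $i$, define
$$\mathcal E(\psi)=\mathbb E_y|c_{\psi(y)}-t(y)|^\beta+\mathbb E_{y,i}\,d\big(\psi(y),\psi(y+e_i)\big).$$
Every translation $\psi(y)=y+b$ with $b\in\mathcal C$ has $\mathcal E(\psi)\le2$.

**Proposition 7.** If $\psi$ is constant on each coset of $\mathcal C$, then $\mathcal E(\psi)\ge m/200$.

*Proof.* We may assume that the first term is below $m/2$. Then at least half of all $y$ satisfy $|c_{\psi(y)}-t(y)|\le m$. Call these *good*.

Each word is the image of good points from at most $2m+1$ cosets. For a fixed word $z$, the probability that $y$ is good and $d(\psi(y),z)\le m/10$ is therefore at most $(2m+1)2^{0.47m}/M\le1/4$. It follows that, for independent uniform $y,y'$,
$$\mathbb E\,d(\psi(y),\psi(y'))\ge m/40.$$

The Fourier expansion of each digit $\psi^j$ is supported on $\mathcal C^\perp=\mathcal B$. Writing $|\omega|$ for the number of ones in $\omega$, we have, as in [11],
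$$\mathbb E_{y,i}\big(\psi^j(y)-\psi^j(y+e_i)\big)^2=\frac4m\sum_{\omega\in\mathcal B}|\omega|\,\widehat{\psi^j}(\omega)^2\ge\frac25\operatorname{Var}\psi^j=\frac15\,\mathbb E\big(\psi^j(y)-\psi^j(y')\big)^2.$$
Summing over $j$ shows that the second term of $\mathcal E(\psi)$ is at least $m/200$. □

This already shows, without complexity assumptions, that the relaxation (13) has gap at least $m/400$ for the numbering (15). Take the cosets as pixels, with energy $M\mathcal E(\psi)$. Giving each pixel the uniform distribution on its coset has relaxed cost at most $2M$.

### 4.2 Hardness of approximation

Manokaran, Naor, Raghavendra and Schwartz [16] showed that integrality gaps for metric labeling lead to Unique Games hardness. We give a direct reduction, which keeps the form (1)-(2) of the energy.

We use the following consequence of the Max-Cut theorem of [10, 17]. Under the Unique Games Conjecture, for every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish between two kinds of multigraphs:

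- those in which some bipartition leaves at most a fraction $\varepsilon$ of the edges uncut;
- those in which every bipartition leaves at least a fraction $\sqrt\varepsilon/3$ uncut.

**Theorem 8.** Assume the Unique Games Conjecture and $P\ne NP$. Fix $m\ge1200$, $\beta\in\{1,2\}$ and the numbering (15). No polynomial time algorithm minimizes (2) within a factor $m/1200$ for all intensities and all nonnegative weights $w_{pq}$.

*Proof.* Suppose that such an algorithm exists. Let $b_1,\dots,b_r$ be a basis of $\mathcal C$, and put $K=r^2m^22^m$.

*Step 1: a partial bipartition.* Let $\Gamma$ be a multigraph on a vertex set $V$, without isolated vertices. Suppose we are given $\delta>0$ such that some bipartition $s:V\to\{0,1\}$ leaves at most a fraction $\delta$ of the edges uncut. We will find, in polynomial time, a nonzero $\xi:V\to\{-1,0,1\}$ with
$$\#\{\text{edges }vv':\xi(v)+\xi(v')\ne0\}\le K\delta\cdot\#\{\text{edges meeting the support of }\xi\}. \tag{16}$$

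Draw $\mathbf v\in V^r$ with independent coordinates, each distributed in proportion to degree. Draw $k$ uniformly from $\{1,\dots,r\}$. Obtain $\mathbf v'$ from $\mathbf v$ by moving $v_k$ along a uniformly chosen incident edge.

Take pixels $(\mathbf v,y)\in V^r\times Q$ with intensity $t(y)$. A labeling is then a family of maps $\psi_{\mathbf v}:Q\to Q$. Consider the energy
$$\mathbb E_{\mathbf v}\,\mathcal E(\psi_{\mathbf v})+\frac1{m\delta}\,\mathbb E_{\mathbf v,k,\mathbf v',y}\,d\big(\psi_{\mathbf v'}(y),\psi_{\mathbf v}(y+b_k)\big). \tag{17}$$
The data term at $(\mathbf v,y)$ has a coefficient proportional to the integer $\prod_k\deg v_k$. Replace this pixel by that many copies, joined by edges of weight $m$ in the normalization of (17). No labeling of energy below $m$ separates the copies. After rescaling we obtain an instance of (2). It has polynomial size because $m$ is fixed.

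The labeling $\psi_{\mathbf v}(y)=y+\sum_ks(v_k)b_k$ has energy at most 3. Indeed, its first term is at most 2, and the distance in the second term vanishes whenever $s(v_k)\ne s(v'_k)$. The assumed algorithm therefore returns a labeling of energy at most $m/400$.

Consider this labeling, and write $(\sigma_k\psi)(y)=\psi(y+b_k)$. By Markov's inequality and Proposition 7, with probability at least $1/2$ the map $\psi_{\mathbf v}$ is not constant on cosets. Hence we can fix $k$ with
$$\Pr(\sigma_k\psi_{\mathbf v}\ne\psi_{\mathbf v})\ge\frac1{2r}.$$

Order the maps $Q\to Q$ linearly. Let $\xi(\mathbf v)$ be $-1$, $0$ or $1$ according to whether $\psi_{\mathbf v}$ precedes, equals or follows $\sigma_k\psi_{\mathbf v}$. Since $\sigma_k$ is an involution, $\psi_{\mathbf v'}=\sigma_k\psi_{\mathbf v}$ implies $\xi(\mathbf v')=-\xi(\mathbf v)$. Two distinct maps have average distance at least $2^{-m}$. For our fixed $k$, the second term of (17) thus gives
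$$\Pr\big(\xi(\mathbf v)+\xi(\mathbf v')\ne0\big)\le r2^m\cdot m\delta\cdot\frac m{400}\le K\delta\,\Pr\big(\xi(\mathbf v)\neq0\big).$$
By averaging, we can fix the other $r-1$ coordinates so that the inequality between the outer terms holds conditionally, with a positive right side. Such a choice is found by enumeration. The pair $(v_k,v_k')$ is a uniformly random oriented edge, so the restriction of $\xi$ satisfies (16).

*Step 2: iteration.* We iterate partial bipartitions in the manner of Trevisan [19]. Suppose that a multigraph has a bipartition leaving at most a fraction $\varepsilon$ uncut. Let $\lambda_t$ be the fraction of its edges with both ends unassigned after $t$ rounds, so that $\lambda_0=1$.

While $\lambda_t>\varepsilon$, apply Step 1 to the graph formed by these edges, with $\delta=\varepsilon/\lambda_t$. Assign the vertices in the support of $\xi$ to the two sides according to their signs. Each round removes at least one edge. At the end, assign the remaining vertices arbitrarily.

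An edge removed in a round is cut unless it is counted on the left of (16). The uncut fraction is therefore at most
$$\varepsilon+K\varepsilon\sum_t\frac{\lambda_t-\lambda_{t+1}}{\lambda_t}\le\varepsilon+K\varepsilon\Big(1+\ln\frac1\varepsilon\Big).$$
Here we bounded the last summand by 1 and the others by $\ln(\lambda_t/\lambda_{t+1})$. For sufficiently small $\varepsilon$ the result is below $\sqrt\varepsilon/3$. This distinguishes the two kinds of multigraphs in polynomial time, a contradiction. □

## 5 Conclusions

For the discrete Chan-Vese model with fixed constants, the numbering of the phases determines how approximability depends on the number of level set functions. With the binary numbering, graph cuts give a factor 13 for the $L^1$ and $L^2$ data terms, and a convex relaxation gives an expected factor 36 for all nonnegative unimodal data terms. For the worst numbering and general weights, the best factor is $\Theta(m)$, under the assumptions of Theorem 8.

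The constants 13 and 36 are not claimed to be optimal. The first improves on the alpha-expansion bound $2m$ from $m=7$ on, and we have not tested the algorithms numerically. The lower bound uses non-local weights and makes no assertion about uniform grids. Joint minimization over the constants and the level set functions is not covered.

## A Auxiliary proofs

### A.1 Proof of Proposition 1

The words $T_{j,0}y$ and $T_{j,1}y$ differ at position $j$ and in at most two other positions. This is the second inequality.

For the first, it suffices to consider words $y,z$ that differ in a single position $i$. If $i\le j$, their images differ at most in that position. Let $i>j$, and assume $y^i=s$. If some digit strictly between positions $j$ and $i$ equals $s$, the same digit is flipped in both words, and the images differ only at $i$. Otherwise $T_{j,s}$ flips digit $i$ of $y$. Then $T_{j,s}y$ is the word $z$ with digit $j$ set to $s$, and $T_{j,s}z$ differs from it in at most one position. □

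### A.2 Proof of (4)

For each label $\alpha$, consider the move that gives the label $\alpha$ to all pixels with $k^*_p=\alpha$. We sum the changes in $F$ over these $K$ moves.

The data terms contribute $\sum_p\big(a_p(k_p^*)-a_p(k_p)\big)$. A pair with $k^*_p=k^*_q$ is affected by one move and contributes $-b_{pq}[k_p\ne k_q]$. Any other pair is affected by two moves and contributes at most $2b_{pq}-b_{pq}[k_p\ne k_q]$.

The sum is thus at most $F^*-F(k)$. The best move changes $F$ by at most $(F^*-F(k))/K$, which is (4). □
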